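# Sharp limits to winner-takes-all by lateral inhibition in two or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a line, a stationary active interval of a neural field contains the peak of any single-peaked input that it meets. We determine what remains of this in dimension $d\ge2$. A convex stationary active region that meets the input reaches a fraction $1/d$ of the maximal input if the input is concave on its support, and a fraction $e^{1-d}$ if it is log-concave. Weak, ridge-shaped inputs show that these constants are sharp, and that no positive fraction is guaranteed for general single-peaked inputs. The example applies to all stationary states of binary fields with steep inhibition, such as difference-of-gaussians fields with a suitably strong constant term. For an arbitrary continuous translation-invariant interaction it applies to the ground states of bounded diameter.

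The first phase of Kohonen's algorithm [1] finds the neuron with the largest input and activates a cluster around it. Krekelberg and Kok [2] gave conditions under which a one-dimensional lateral inhibition field of binary neurons is to perform this phase. Their argument has two ingredients: only one region is active, and, by a lemma they take from Amari [3, 4], this region contains a maximum of the input. They ask for an extension to more general inputs and to continuous activations. Kohonen maps, however, are usually two-dimensional. In this paper we show that the second ingredient is special to the line, and we find its best possible replacement for concave and log-concave inputs.

Circular excitations of planar fields and their stability are analysed in [5, 6]. In [7] uniqueness of the active region is established for locally symmetric inputs, and in [8] a perturbation analysis shows how weak inputs pin an excitation. We know of no earlier worst-case bound on the input received by the active region. The closest results belong to convex geometry. A symmetric convex window captures most of a symmetric unimodal function when their centres coincide [9]; see [10] for a recent study of the mass captured by translates of a window. Without symmetry, a log-concave function is at least $e^{-d}$ times its maximum at its centroid [11]. From that subject we borrow the use of cones as extremal examples. Our exponent is $d-1$, as it must be if the one-dimensional lemma is to be recovered.

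We place a neuron at every $x\in\mathbb R^d$. The potential $u$ obeys

$$\frac{\partial u}{\partial t}=-u+\int w(x-y)\,\mathcal H[u(y,t)]\,dy+h+s(x),$$

where $\mathcal H$ is the step function and $h<0$ is the bias. Unless stated otherwise, the interaction $w$ is even and $C^1$, and $w$ and $\nabla w$ are bounded. An *input* $s$ is a Lipschitz function that attains its maximum $M>0$ and satisfies $0\le s\le|h|$; the upper bound is the one imposed in [2]. For a bounded set $\Omega$ of active neurons write

$$\varphi(x)=\int_\Omega w(x-y)\,dy,\qquad \psi=|h|-\varphi .$$

Thus $\psi$ is the input that a neuron needs in order to fire. A **stationary state** is a bounded open set with $\Omega=\{s>\psi\}$. It **meets** the input if it intersects $\{s>0\}$. Its **ratio** is $\sup_\Omega s/M$, or $0$ if $\Omega$ is empty. The one-dimensional argument rests on the following fact [2, 4].

**Lemma 1** *If $d=1$ and $(x_1,x_2)$ is a stationary state, then $s(x_1)=s(x_2)$.*

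Hence an interval that meets an input which rises strictly to one peak and then falls strictly has ratio $1$. In higher dimensions we first single out fields whose activity is always confined to one small region.

**Definition 2** *A field is called steep if $w$ is radial and $C^2$, and there are $a>0$ and $0<\lambda\le\Lambda$ such that $w=0$ for $|x|=a$,*

$$-\Lambda I\le\nabla^2w\le-\lambda I\ \text{ for }|x|\le2a,\qquad w\le-w(0)\ \text{ for }|x|\ge2a .$$

*Here $\nabla^2$ is the Hessian. We put $\kappa=\Lambda/\lambda$.*

An example with $\kappa=1$ is $1-|x|^2$, continued suitably beyond $|x|=2$. For a difference-of-gaussians (**dog**) example, let $w_0(r)=m_+e^{-r^2/\sigma_+^2}-m_-e^{-r^2/\sigma_-^2}$ with $m_+>m_->0$ and $\sigma_+<\sigma_-$, and take $w(x)=w_0(|x|)-w_0(a)$. The Hessian at the origin is a negative multiple of $I$. Moreover $w_0$ decreases until it is negative, and then stays negative. For small $a$ and $|x|\ge 2a$, concavity near the origin therefore gives $w(x)\le w_0(2a)-w_0(a)\le-w(0)$. So this field is steep for small $a$, and $\kappa\to1$ as $a\to0$.

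By a *density* we mean a measurable function $0\le\rho\le1$ of bounded support.

**Lemma 3** *In a steep field let $\rho$ be a density of mass $m>0$, and put $\varphi=w*\rho$ and $P=\{\varphi>0\}$. If $\rho$ vanishes almost everywhere outside $P$, then $P$ is convex, has diameter at most $2a$, and $-\Lambda mI\le\nabla^2\varphi\le-\lambda mI$ on $P$.*

**Proof** Regard $w$ as a function of the radius. If $r+r'\ge2a$, then $w(r)+w(r')\le0$. When one of the radii exceeds $2a$ this follows from $w\le w(0)$ and the last condition of Definition 2. Otherwise concavity gives $w(r)+w(r')\le2w(\frac{r+r'}2)\le0$.

Integrating, $\varphi(x)+\varphi(x')\le0$ whenever $|x-x'|\ge2a$. So $P$ and its convex hull have diameter at most $2a$. The bounds on $\nabla^2\varphi$ follow on the hull by differentiating under the integral. Being concave on the hull and positive on $P$, the function $\varphi$ is positive on the hull, which therefore equals $P$. $\square$

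Since $s\le|h|$, the lemma applies to the indicator of every non-empty stationary state. We now determine these states when there is no input. The proof uses the first variation of continuous Steiner symmetrisation, as in [12].

**Lemma 4** *Every non-empty stationary state of a steep field without input is a ball.*

**Proof** By Lemma 3, $\Omega=\{\varphi>|h|\}$ is convex. Time plays no further role, and from now on we write $x=(t,z)\in\mathbb R\times\mathbb R^{d-1}$. Here the direction of the $t$-axis is arbitrary. Let $I_z$ be the chord of $\Omega$ over $z$, let $\mu(z)$ be its midpoint, and put

$$\Gamma(z,z')=\int_{I_z}\int_{I_{z'}}\partial_tw(t-t',z-z')\,dt'\,dt .$$

As $\varphi=|h|$ at both ends of $I_z$, we have $\int\Gamma(z,z')\,dz'=0$. Since $\Gamma$ is antisymmetric, it follows that

$$\iint(\mu(z)-\mu(z'))\,\Gamma(z,z')\,dz\,dz'=0 .$$

Suppose $e=\mu(z)-\mu(z')>0$. Let $k$ be the convolution of the indicators of the two chords, both centred at $0$. It is even and non-increasing on $[0,\infty)$, and

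$$\Gamma(z,z')=\int_0^\infty[k(v-e)-k(v+e)]\,\partial_tw(v,z-z')\,dv .$$

The bracket is non-negative and has integral $\int_{-e}^ek>0$. Where it is positive, $(v,z-z')$ is a difference of two points of $\Omega$, so that $\partial_tw<0$. Thus $\Gamma(z,z')<0$.

The double integral can therefore vanish only if $\mu$ is constant. So $\Omega$ has a plane of symmetry perpendicular to every direction. All these planes pass through its centroid, and $\Omega$ is a ball. $\square$

We turn to fields with inputs, which we grade by their degree of concavity. Put $\ell_\alpha(r)=(r^\alpha-1)/\alpha$ and $\ell_0=\log$.

**Definition 5** *For $\alpha\le1$ an input $s$ is called $\alpha$-concave if $\{s>0\}$ is convex and $\ell_\alpha(s)$ is concave on it. For $\nu\ge0$ we put*

$$c_\alpha(\nu)=(1+\alpha\nu)^{-1/\alpha},$$

*with $c_0(\nu)=e^{-\nu}$, and $c_\alpha(\nu)=0$ if $1+\alpha\nu\le0$.*

The cases $\alpha=1$ and $\alpha=0$ are the concave and the log-concave inputs, and $c_1(d-1)=1/d$, $c_0(d-1)=e^{1-d}$. We always place a maximum of $s$ at the origin. The tangent inequality for $\ell_\alpha(s)$ gives $-x\cdot\nabla s\ge s\,\ell_\alpha(M/s)$ almost everywhere on $\{s>0\}$. Also $\ell_\alpha(1/c_\alpha(\nu))=\nu$ when $c_\alpha(\nu)>0$. Hence, if $\Omega$ has ratio less than $c_\alpha(\nu)$, then $0\notin\overline\Omega$ and there is an $\eta>0$ such that

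$$x\cdot\nabla s+\nu s\le-\eta s\qquad\text{almost everywhere on }\Omega\cap\{s>0\}.\tag{1}$$

Lemma 1 has the following counterpart in every dimension.

**Lemma 6** *Every stationary state satisfies $\int_\Omega\nabla s=0$. Its fringe $F=\{0<\psi<s\}$ satisfies $\int_F\nabla\psi=0$.*

**Proof** The function $(s-\psi)_+$ is Lipschitz with compact support, so $\int_\Omega\nabla(s-\psi)=0$. Since $\nabla w$ is odd, $\int_\Omega\nabla\psi=0$. This proves the first claim.

The function $f=(s-\psi_+)_+$ is positive exactly on $K=\Omega\cap\{s>0\}$, and

$$\nabla f=1_K\nabla s-1_F\nabla\psi\tag{2}$$

almost everywhere. As $\nabla s=0$ almost everywhere on $\{s=0\}$, we have $\int_K\nabla s=0$. Integrating (2) gives the second claim. $\square$

The next lemma is the source of the number $d-1$. The usual integration by parts against a field $x-y$, whose divergence is $d$, would lose one dimension. We use a field that is constant along rays.

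**Lemma 7** *Let $K$ be non-empty, bounded, open and convex, with $0\notin\overline K$. Let $s$ be Lipschitz and positive on $K$, and suppose that $x\cdot\nabla s+(d-1)s\le-\eta s$ almost everywhere on $K$, where $\eta>0$. Then $\int_K\nabla s\ne0$.*

**Proof** Let $Q=\{x: p_i\cdot x\le b_i\text{ for all }i\}$ be a full-dimensional polytope in $K$, and put

$$\gamma(x)=\max_{i:\,b_i>0}\frac{p_i\cdot x}{b_i}.$$

On $Q$ we have $0<\gamma\le1$, and $x/\gamma(x)$ is the point where the ray through $x$ leaves $Q$. Let $x_0$ minimise $\gamma$ over $Q$ and put $v=x_0/\gamma(x_0)\in Q$. For every $x\in Q$ the point $\gamma(x)v$ lies on the segment from $x_0$ to $v$, and hence in $Q$. So the vector field

$$X=\frac{x}{\gamma(x)}-v=\frac{x-\gamma(x)v}{\gamma(x)}$$

has a non-negative outward component on $\partial Q$. Since $\gamma$ is homogeneous of degree one, $\operatorname{div}X=(d-1)/\gamma$ almost everywhere. By the divergence theorem,

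$$0\le\int_Q\operatorname{div}(sX)=\int_Q\frac{x\cdot\nabla s+(d-1)s}{\gamma}-v\cdot\int_Q\nabla s\le-\eta\int_Qs+\sup_K|x|\,\Big|\int_Q\nabla s\Big| .$$

Now let $Q$ increase to $K$. $\square$

**Theorem 8** *Let the stationary state $\Omega$ meet an $\alpha$-concave input.*

*(i) If $\Omega\cap\{s>0\}$ is convex, the ratio is at least $c_\alpha(d-1)$.*

*(ii) If the field is steep and $\alpha=1$, the ratio is at least $1/d$.*

*(iii) If the field is steep, the ratio is at least $c_\alpha(d-1+\chi)$, where $\chi=\min\{1,(\kappa-1)^2/16\}$.*

**Proof** Put $K=\Omega\cap\{s>0\}$, so that $\int_K\nabla s=0$. Part (i) follows from (1) and Lemma 7. In case (ii), Lemma 3 shows that $s-\psi$ is concave on the convex set $P\cap\{s>0\}$. The subset where it is positive is $K$, so (i) applies.

For (iii) put $\beta=1-\chi$ and assume that the ratio is less than $c_\alpha(d-\beta)$. Let $y\in P$ maximise $\varphi$. Then $y\ne0$, since otherwise the origin would maximise $s-\psi$ and belong to $\Omega$. Choose the unit of length so that $|y|=1$, and put

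$$r=|x|,\qquad\gamma=r^\beta,\qquad X=x/\gamma-y .$$

We claim that $X\cdot\nabla\psi\ge0$ on $\Omega$. Write $A=x-\gamma y$ and $B=x-y$. By Lemma 3, $\nabla\psi(x)=|\Omega|\,HB$ for a symmetric matrix $H$ with eigenvalues in $[\lambda,\Lambda]$. If $A\cdot B\ge0$, splitting $A$ into parts parallel and perpendicular to $B$ gives

$$A\cdot HB\ge\lambda\,A\cdot B-\tfrac12(\Lambda-\lambda)|A\wedge B| .$$

So it suffices to prove $A\cdot B\ge k|A\wedge B|$ with $k=(\kappa-1)/2$. For $\beta=0$ we have $A=B$ and this is clear. Let $\beta>0$, so that $k^2=4(1-\beta)$. If $\theta$ is the angle between $x$ and $y$, then

$$A\cdot B=r^2+\gamma-(1+\gamma)r\cos\theta,\qquad|A\wedge B|=|1-\gamma|\,r\sin\theta .$$

By the Cauchy–Schwarz inequality it is enough that $(r^2-1)(r^2-\gamma^2)\ge k^2r^2(1-\gamma)^2$. Put $r=e^v$ and divide by $4r^2\gamma$. The right side becomes $k^2\sinh^2(\beta v/2)$, and the left side becomes

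$$\sinh v\,\sinh((1-\beta)v)=\sinh^2\frac{(2-\beta)v}2-\sinh^2\frac{\beta v}2\ge\frac{4(1-\beta)}{\beta^2}\sinh^2\frac{\beta v}2 ,$$

where we used the convexity of $\sinh$ on $[0,\infty)$. This proves the claim.

Finally take $f$ as in (2). Since $0\le f\le s$ and $\operatorname{div}X=(d-\beta)/\gamma$,

$$0=\int\operatorname{div}(fX)\le\int_K\frac{x\cdot\nabla s+(d-\beta)s}{\gamma}-y\cdot\int_K\nabla s .$$

The last integral vanishes, and the one before it is negative by (1). Contradiction. $\square$

States that meet the input do exist. To see this we use the energy [13]

$$E(\rho)=-\frac12\iint w(x-y)\rho(x)\rho(y)\,dx\,dy+\int G(\rho)-\int(h+s)\rho .$$

For binary neurons $G=0$, and this is understood unless we say otherwise. For graded neurons that are silent below threshold, $G'$ is the inverse of the activation function. A **ground state** is a density of minimal energy.

**Lemma 9** *Let the field be steep, and let $|h|$ be so small that a ball of radius $a/2$ has negative energy without input. Then every compactly supported input has a ground state. Every ground state is the indicator of a stationary state of diameter at most $2a$ that meets the input.*

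**Proof** Let $Q$ be an open ball containing all points within $2a$ of the support of $s$. By weak-$*$ compactness $E$ has a minimiser $\rho$ among the densities that vanish outside $Q$. It is not zero, because its energy is negative.

Put $u=w*\rho+h+s$. The first variation shows that, almost everywhere in $Q$, $\rho=1$ where $u>0$ and $\rho=0$ where $u<0$. The set $Q\cap\{u=0\}$ is null. Otherwise we could add or subtract $\frac12$ on a subset of positive measure and small diameter, which lowers $E$ because $w(0)>0$.

So Lemma 3 applies, and $\{u>0\}\subset P$ has diameter at most $2a$. This set meets the input, or else a translate of $\rho$ would have lower energy. It therefore lies in $Q$ and is a stationary state. The same argument applies to every larger ball and again yields a minimiser inside $Q$. Hence these minimisers are exactly the ground states. $\square$

We now construct the example. From here on $d\ge2$, $n=d-1$, and $\omega$ is the volume of the unit ball of $\mathbb R^n$. Put $g_\alpha(T)=(1-\alpha T)_+^{1/\alpha}$ and $g_0(T)=e^{-T}$, so that $\ell_\alpha(g_\alpha(T))=-T$ where $g_\alpha>0$. Given $\nu>0$ and $\varepsilon>0$, we can choose $T_0>0$ such that

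$$0<g_\alpha(T_0)<c_\alpha(\nu)+\varepsilon,\qquad-\frac{Tg_\alpha'(T)}{g_\alpha(T)}=\frac{T}{1-\alpha T}<\nu\quad\text{for }0\le T\le T_0.\tag{3}$$

Indeed, if $1+\alpha\nu>0$ we take $T_0$ just below $\nu/(1+\alpha\nu)$, and otherwise we take $T_0$ large. Let

$$g(T)=\min\{g_\alpha(T),(T_0+1-T)_+\}.$$

This function equals $g_\alpha$ on $[0,T_0]$ and decreases strictly until its first zero $T_1$.

**Definition 10** *The ridge with height $M$, length parameter $L$ and opening $\delta$ is the input*

$$s(t,z)=M\,g(V(t,z)),\qquad V(t,z)=\max\Big\{\frac tL,\ \frac{|z|-\delta t}{\delta^2}\Big\}.$$

The function $V$ is convex, and positive except at the origin. Since $\ell_\alpha$ is concave and increasing, a ridge is $\alpha$-concave. It has a single peak, at the origin, and it is positive exactly on the cone $t<LT_1$, $|z|<\delta(t+\delta T_1)$. Taken alone it is a scale-invariant set of inputs in the sense of [2].

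For $d=2$ and $\alpha=1$ a ridge is a pyramid over a thin triangle, with its peak near the sharp corner. Going away from the peak it becomes lower but wider, and an excitation at $t=LT$ collects an input roughly proportional to $T^ng(T)$. The following proofs show that this draws the excitation away from the peak.

**Theorem 11** *Let $w$ be any continuous interaction, let $G:[0,1]\to[0,\infty)$ be continuous and convex with $G(0)=0$, and let $h<0$. For all $\alpha\le1$, $D>0$ and $\varepsilon>0$ there is an $\alpha$-concave ridge such that $s\le(c_\alpha(d-1)+\varepsilon)M$ on the support of every ground state of diameter at most $D$.*

**Proof** Take $T_0$ from (3) with $\nu=n$. Then $T^ng(T)$ is strictly increasing on $[0,T_0]$. Fix $0<T'<T_0$ with $g(T')<c_\alpha(n)+\varepsilon$. We only consider $L$ so large that $LT'>D$ and $g(T'-D/L)<c_\alpha(n)+\varepsilon$. Write $s=M\sigma$.

Let $\mathcal A$ be the set of densities whose support has diameter at most $D$. Those supported in a fixed closed ball form a weak-$*$ compact set, on which the input-free energy $E_0$ is lower semicontinuous. So the set $\mathcal F$ of minimisers of $E_0$ over $\mathcal A$ is non-empty. It is closed under translations.

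We first choose $L$ and $\delta$ so that every non-zero maximiser of $\int\rho\sigma$ over $\mathcal F$ is supported in $\{t>LT'\}$. If $\mathcal F=\{0\}$ there is nothing to do. Otherwise put

$$N=\sup_{\rho\in\mathcal F}\ \operatorname*{ess\,sup}_z\int\rho(t,z)\,dt\in(0,D].$$

Suppose $\delta T_1\le1$, and let the least value of $t$ on the support of $\rho\in\mathcal F$ be $t_0\le LT'$. Put $T=(t_0)_+/L$. On this support $\sigma\le g(T)$, and $\sigma$ vanishes unless $|z|<\delta(LT+D+1)$. Hence

$$\int\rho\sigma\le\omega(\delta L)^nN\max_{0\le T\le T'}\Big(T+\frac{D+1}L\Big)^ng(T).\tag{4}$$

On the other hand, let $N'<N$. By translation there is a $\rho'\in\mathcal F$, supported in $LT_0-D\le t\le LT_0$, for which $z=0$ is a Lebesgue point of $\int\rho'\,dt$ with value greater than $N'$. For small $\delta$,

$$\int\rho'\sigma\ge\omega(\delta L)^nN'\Big(T_0-\frac DL\Big)^ng(T_0).\tag{5}$$

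Taking $N'$ close to $N$, then $L$ large and then $\delta$ small makes the bound (5) larger than the bound (4). This fixes $\sigma$.

Suppose now that the assertion fails for heights $M_j\to0$, with ground states $\rho_j\in\mathcal A$. Their supports intersect that of $\sigma$ and so lie in a fixed ball. Their masses $m_j>0$ satisfy

$$0\ge E(\rho_j)\ge(|h|-M_j)m_j-\tfrac12m_j^2\max_{|x|\le D}|w| .$$

So the masses are bounded away from zero, and a subsequence converges weak-$*$ to some $\rho_*\neq0$. For every $\rho\in\mathcal F$,

$$0\le E_0(\rho_j)-E_0(\rho)\le M_j\int(\rho_j-\rho)\sigma .$$

Hence $\rho_*$ belongs to $\mathcal F$ and maximises $\int\rho\sigma$ there. It is thus supported in $\{t>LT'\}$. For large $j$ the support of $\rho_j$ intersects this half-space, and so lies in $\{t>LT'-D\}$. There $\sigma<c_\alpha(n)+\varepsilon$. Contradiction. $\square$

A network need not settle in a ground state, and Theorem 11 uses weak inputs. To treat all stationary states and all heights $M<|h|$ we need one more lemma.

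Let $w$ be radial, and let a ball $B$ with centre $y$ be a stationary state without input, with $\psi(x)=\Psi(|x-y|)$. We call $B$ an **$(M,D,q)$-bubble** if the following hold. There is an interval in $(0,D]$ on which $\Psi'>0$ and which $\Psi$ maps onto $[0,M]$. To its left $\Psi<0$, and to its right $\Psi>M$. The inverse function $R:[0,M]\to(0,D]$ satisfies

$$\int_0^mR(\tau)\,d\tau\ge\frac{mR(m)}q\qquad\text{for }0\le m\le M.\tag{6}$$

Condition (6) always holds with $q=R(M)/R(0)$. It holds with $q=2$ if $R$ is concave.

**Lemma 12** *Given $\alpha\le1$, $D>0$, $q\ge1$ and $\varepsilon>0$, there are $T_0$ and $L$ with the following property. Let $\Omega_j$ be stationary states for the ridges $s_j$ of a fixed height $M$ and openings $\delta_j\to0$. If $|\Omega_j\,\triangle\,B|\to0$ for an $(M,D,q)$-bubble $B$, then for large $j$ the ratio of $\Omega_j$ is at most $c_\alpha(n/q)+\varepsilon$.*

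**Proof** Take $T_0$ from (3) with $\nu=n/q$. Let $L$ be so large that $LT_0>2D$ and $g(T_0-2D/L)<c_\alpha(n/q)+\varepsilon$. One further demand on $L$ is made below. We may assume that every $\Omega_j$ meets its input.

The functions $\psi_j$ and $\nabla\psi_j$ converge uniformly to $\psi$ and $\nabla\psi$. The supports of the $s_j$ shrink to the segment $\Sigma=[0,LT_1]\times\{0\}$.

*The centre $y$ lies on $\Sigma$.* At least one of the points $(0,0)$ and $(LT_0,0)$ has $\psi>M$. So for large $j$ the connected set $\{s_j>0\}$ is not contained in $\Omega_j$, and therefore contains a boundary point of $\Omega_j$. At that point $\psi_j=s_j>0$. It follows that the open fringe $F_j$ is non-empty.

If $y\notin\Sigma$, choose a vector $v$ with $v\cdot(x-y)>0$ on $\Sigma$. Then $v\cdot\nabla\psi>0$ on the compact set $\Sigma\cap\{0\le\psi\le M\}$, which contains all limit points of the sets $F_j$. Hence $v\cdot\nabla\psi_j>0$ on $F_j$ for large $j$, contrary to Lemma 6. So $y=(b,0)$ with $b\ge0$.

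*The centre satisfies $b>LT_0-D$.* Assume the contrary. In the identity $\int_{F_j}\partial_t\psi_j=0$ substitute $z=\delta_j\zeta$ and divide by $\omega\delta_j^n$. The integrands are uniformly bounded and vanish outside a fixed bounded set. If $|\zeta|<t$ then $s_j=Mg(t/L)$, and if $|\zeta|>t$ then $s_j=0$ for large $j$. On $\Sigma\cap\{0\le\psi\le M\}$ the derivative $\partial_t\psi$ has the sign of $t-b$. Fatou's lemma, followed by the substitution $t=b\pm R(\tau)$, gives $J\le0$, where

$$J=\int_0^M(b+R)^n\,1\Big[\tau<Mg\Big(\frac{b+R}L\Big)\Big]d\tau-\int_0^M(b-R)_+^n\,1\Big[\tau\le Mg\Big(\frac{(b-R)_+}L\Big)\Big]d\tau$$

and $R=R(\tau)$. We show that $J>0$. Put

$$m_1=Mg\Big(\frac{(b-D)_+}L\Big),\quad\bar R=R(m_1),\quad m'=Mg\Big(\frac{(b-\bar R)_+}L\Big),\quad m=Mg\Big(\frac{b+\bar R}L\Big).$$

Then $0<m\le m'\le m_1$, and $R(\tau)\le\bar R$ for $\tau\le m_1$. The first indicator equals $1$ for $\tau<m$. The second vanishes for $\tau>m_1$, and hence also for $\tau>m'$. Therefore

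$$J\ge\int_0^m\big[(b+R)^n-(b-R)_+^n\big]d\tau-(m'-m)b^n .$$

This is positive if $b=0$. For $b>0$ the bracket is at least $knb^{n-1}R$, where $k=2$ if $b\ge D$ and $k=1$ otherwise.

Put $T=b/L$. Let $o(1)$ denote terms that tend to zero as $L\to\infty$, uniformly in $b$, $M$ and $R$. On $[0,T_0]$ the function $\log g$ has the continuous derivative $-1/(1-\alpha T)$. Hence $m/m_1=1-o(1)$ and

$$(m'-m)\,b\le\bar Rm_1\Big(\frac{2T}{1-\alpha T}+o(1)\Big).$$

By (6),

$$\int_0^mR\,d\tau\ge\int_0^{m_1}R\,d\tau-(m_1-m)\bar R\ge\bar Rm_1\Big(\frac1q-o(1)\Big).$$

Together these give

$$J\ge b^{n-1}\bar Rm_1\Big(\frac{kn}q-\frac{2T}{1-\alpha T}-o(1)\Big).$$

If $b<D$ then $T=o(1)$. If $b\ge D$ then $k=2$ and $T/(1-\alpha T)\le T_0/(1-\alpha T_0)<n/q$. In both cases $J>0$ once $L$ exceeds a bound that depends only on $n,\alpha,D,q$ and $T_0$. This contradicts $J\le0$.

Finally, all limit points of the sets $\Omega_j\cap\{s_j>0\}$ have $\psi\le M$, and hence $t\ge b-D>LT_0-2D$. For large $j$ the ratio is therefore at most $g(T_0-2D/L)$. $\square$

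This leads to our main result.

**Theorem 13** *Consider a steep field in dimension $d\ge2$ with any bias $h<0$. Let $\alpha\le1$ and $\varepsilon>0$.*

*(i) For every sufficiently small $M$ there is an $\alpha$-concave ridge of height $M$ for which every stationary state has ratio at most $c_\alpha(d-1)+\varepsilon$.*

*(ii) For every $0<M<|h|$ there is an $\alpha$-concave ridge of height $M$ for which every stationary state has ratio at most $c_\alpha(\frac{d-1}2)+\varepsilon$.*

*In particular, for every $0<M<|h|$ there is a single-peaked input of height $M$ with convex level sets such that, in every stationary state, no active neuron receives more than $\varepsilon M$.*

**Proof** Fix $M<|h|$. By Lemma 4 every non-empty stationary state $B$ without input is a ball. Its set $P$ is a concentric ball of radius at most $a$. Inside $P$ we have $\Psi''\ge\lambda|B|$ by Lemma 3, and $\Psi'(0)=0$. Outside $P$ we have $\Psi\ge|h|>M$. Thus $R$ is concave, and $B$ is an $(M,a,2)$-bubble.

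Integrating $\Psi'(r)\ge\lambda|B|r$ also gives

$$\Big(\frac{R(M)}{R(0)}\Big)^2\le1+\frac{2M}{\lambda|B|R(0)^2}.$$

Since $|B|\ge|h|/w(0)$, the denominator is bounded below independently of $B$. So all these balls are $(M,a,q_M)$-bubbles with a common $q_M$, and $q_M\to1$ as $M\to0$.

Let $q$ be $q_M$ or $2$, and take $T_0$ and $L$ from Lemma 12. We claim that for small $\delta$ every stationary state has ratio at most $c_\alpha(n/q)+\varepsilon$. If not, there are states $\Omega_j$ with larger ratios for openings $\delta_j\to0$. They meet their inputs and have diameter at most $2a$, so they lie in a fixed ball. Also $w(0)|\Omega_j|\ge|h|-M$. A subsequence of their indicators therefore converges weak-$*$ to a density $\rho\ne0$, and $\varphi_j\to\varphi=w*\rho$ pointwise.

At each point off the axis, $s_j=0$ for large $j$. Hence, almost everywhere, the indicators tend to $1$ on $\{\varphi>|h|\}$ and to $0$ on $\{\varphi<|h|\}$. So Lemma 3 applies to $\rho$, and by strict concavity $\{\varphi=|h|\}$ is null. It follows that $B=\{\varphi>|h|\}$ is a non-empty stationary state without input and that $|\Omega_j\triangle B|\to0$. This contradicts Lemma 12 and proves the claim.

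The choice $q=2$ gives (ii). Since $c_\alpha$ is continuous and $\varepsilon$ is arbitrary, the choice $q=q_M$ gives (i). The last statement is (ii) with $\alpha=-2/(d-1)$. $\square$

Theorems 8 and 13 show that the worst ratio on concave inputs, among states that meet the input, is exactly $1/d$ for every steep field with a bias as in Lemma 9. In the plane this is one half. Even at heights just below $|h|$ there are concave inputs that keep the planar ratio below $\frac23+\varepsilon$.

For general $\alpha$, consider the fields whose ground states, for compactly supported inputs, exist and have uniformly bounded diameter. By Theorem 11 none of them guarantees a ground-state ratio above $c_\alpha(d-1)$, whether its neurons are binary or graded in the sense of that theorem. By Theorem 8 and Lemma 9 this value is attained by steep fields with $\kappa=1$ and approached by **dog** fields. It is positive exactly when $\alpha>-1/(d-1)$.

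Thus the one-dimensional conclusion of [2] survives in higher dimensions only as an approximation, and only under a condition on the shape of the input. Our results concern stationary states and a single input; they say nothing about which of several competing inputs the dynamics selects. Two questions remain open. One is the exact worst ratio at a fixed height $M$, which for steep fields and concave inputs lies between $1/d$ and $2/(d+1)$. The other is for which interactions beyond the steep ones the ridge defeats all stable states.
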